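# Semismooth Newton Coordinate Descent for Elastic-Net Penalized Huber and Quantile Regression: Convergence Rates Free of the Smoothing Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semismooth Newton coordinate descent (SNCD) for elastic-net penalized Huber loss regression and quantile regression. With a safeguard costing $O(n)$ operations per coordinate, the algorithm converges linearly for all data and all initial points. Our main result concerns the Huber threshold $\gamma$, whose reciprocal enters the existing complexity bounds for coordinate descent. Under a sub-Gaussian design with possibly heavy-tailed errors, SNCD on $m$ predictors reaches accuracy $\epsilon$ in $O(\log^2 m\,\log(1/\epsilon))$ sweeps, uniformly over $\gamma$ down to the order $m\log(np)/n$. For smaller $\gamma$, including the unsmoothed quantile loss, the same rate holds until the objective gap is of order $m^3/n^2$, up to logarithms. This floor is attained when $m$ is roughly between $n^{1/2}$ and $n^{2/3}$. We also show that pathwise coordinate descent on the unsmoothed quantile loss achieves the estimation rate of the exact minimizer for sparsity up to nearly $\sqrt n$.

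## 1 Introduction

Suppose that the data follow the linear model
$$y_i=\beta_0+x_i^\top\beta+\varepsilon_i,\qquad i=1,\dots,n,$$
where the number $p$ of predictors may far exceed $n$, and the errors may be heavy-tailed or heteroscedastic. Write $\theta=(\beta_0,\beta)$, $z_i=(1,x_i^\top)^\top$ and $r_i(\theta)=y_i-z_i^\top\theta$. We consider minimizing
$$F_\gamma(\theta)=L_\gamma(\theta)+\lambda P_\alpha(\beta),\qquad L_\gamma(\theta)=\frac1n\sum_i\{h_\gamma(r_i(\theta))+\kappa\, r_i(\theta)\}.\tag{1.1}$$
Here $P_\alpha(\beta)=\alpha\|\beta\|_1+\frac{1-\alpha}2\|\beta\|^2$ is the elastic-net penalty, $\kappa=2\tau-1$ with $\tau\in(0,1)$, and
$$h_\gamma(r)=\begin{cases}r^2/(2\gamma),&|r|\le\gamma,\\ |r|-\gamma/2,&|r|>\gamma,\end{cases}\qquad h_0(r)=|r|.$$
Taking $\tau=1/2$ gives Huber loss regression. Taking $\gamma=0$ gives quantile regression, because $h_0(r)+\kappa r$ is twice the check loss. A small positive $\gamma$ gives its Huber approximation.

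Yi and Huang (2017) introduced SNCD for (1.1). Their main theorem (Theorem 2.2 of the arXiv version) asserts convergence under three conditions: $0<\alpha<1$, every point of the initial level set has a residual in $[-\gamma,\gamma]$, and this level set has sufficiently small diameter. It gives no rate.

More is known about coordinate descent for smooth losses. Luo and Tseng (1992) and Tseng and Yun (2009) obtained linear convergence from error bounds. Sun and Hong (2015) and Li et al. (2018) gave explicit complexity bounds, and Kim, Loh and Basu (2025) studied exact coordinate steps for the Huber loss. These explicit bounds are stated through the Lipschitz constant of the gradient, whose worst-case value is proportional to $1/\gamma$. They therefore lose their force in the regime used for quantile regression.

For $\gamma=0$, coordinate descent was proposed by Wu and Lange (2008) and developed by Peng and Wang (2015) and Kim and Basu (2025). The loss is neither smooth nor separable, and the iteration can stop at a point that is not a minimizer. Kim and Basu leave its convergence analysis as an open problem. Naik and Kundu (2026) prove convergence under the regularity condition of Tseng (2001), which assumes such points away.

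In this paper, we first remove the three conditions of Yi and Huang by safeguarding the Newton step. We then prove, under a random design, a linear rate that does not depend on $\gamma$. It holds to arbitrary accuracy above an explicit small value of $\gamma$. Below that value, and at $\gamma=0$, it holds down to an explicit floor. To our knowledge, this is the first rate for coordinate descent on the unsmoothed quantile loss. The argument rests on an *upper* bound for the number of small residuals, whereas the original theorem assumes a lower bound.

Section 2 describes the algorithm and states the main theorem. Section 3 treats quantile regression and gives a lower bound for the floor. Section 4 discusses limitations. All proofs are in the appendices.

## 2 SNCD for Penalized Huber Loss Regression

### 2.1 Background and Notation

Let $Z$ be the matrix with rows $z_i^\top$, and let $\|\cdot\|$ be the Euclidean norm. We call $\beta_1,\dots,\beta_p$ the slopes, and call $\theta$ *$m$-sparse* if at most $m$ slopes are nonzero. For $t>0$, a Newton derivative of $\nabla L_t$ is
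$$H_t(\theta)=\frac1{nt}\sum_i I(|r_i(\theta)|\le t)\,z_iz_i^\top .$$
Since $h_t'$ is absolutely continuous,
$$\nabla L_t(\theta')-\nabla L_t(\theta)=\int_0^1H_t\big(\theta+u(\theta'-\theta)\big)(\theta'-\theta)\,du.\tag{2.1}$$

### 2.2 Algorithm

#### 2.2.1 Description

A *sweep* updates the intercept and each slope once, in any order. When coordinate $j$ is visited at the point $\theta$, let $\phi(d)=F_\gamma(\theta+de_j)$, and let $d^*$ be the minimizer of $\phi$ nearest to zero. For $\gamma>0$, the semismooth Newton step of Yi and Huang for an active slope is
$$d_N=\frac{\frac1n\sum_i\{h_\gamma'(r_i)+\kappa\}z_{ij}-\lambda\alpha\sigma_j-\lambda(1-\alpha)\beta_j}{H_\gamma(\theta)_{jj}+\lambda(1-\alpha)}.$$
We take $\sigma_j=\operatorname{sgn}\beta_j$ if $\beta_j\neq0$, and the sign of the sum in the numerator otherwise. For the intercept, the terms involving $\lambda$ are dropped.

This step can increase the objective. With only an intercept, $\gamma=1$, $\tau=1/2$ and $y=(0,\frac32,\frac32,\frac32)$, it moves $\beta_0$ from $0$ to $3$ and raises $nF_\gamma$ from $3$ to $5.5$. We therefore use the following update.

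1. If $d^*=0$, or if $j\ge1$ and $d^*=-\beta_j$, take $d^*$. This is decided from the quadratic pieces of $\phi$ adjacent to these two points.
2. Otherwise take $d_N$, provided it is defined and
$$\phi(d_N)<\phi(d_N/2),\qquad \phi(d_N)\le\phi(3d_N/2)\le\phi(0).\tag{2.2}$$
3. Otherwise compute $d^*$ by a median search over the breakpoints of $\phi$, and take it.

**Definition 2.1.** A step $d$ is *admissible* if

- (A1) $\phi(0)-\phi(d)\ge\frac12\{\phi(0)-\phi(d^*)\}$;
- (A2) $|d|\le2|d^*|$;
- (A3) $d=d^*$ whenever $j\ge1$ and $\beta_j+d^*=0$.

**Lemma 2.1.** *The update above is admissible and costs $O(n)$ operations.*

From now on, SNCD means any sequence of sweeps with admissible steps, and $\theta^k$ is the point after $k$ sweeps. This includes exact coordinate minimization, which is how the convergence argument of Yi and Huang treats the algorithm. At $\gamma=0$ it includes the exact weighted-median iteration.

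#### 2.2.2 Convergence

Our first result needs no assumption on the data.

**Theorem 2.2.** *Let $\gamma>0$, $\lambda>0$ and $\alpha\in[0,1]$. From any initial point, SNCD converges to a global minimizer $\widehat\theta$ of $F_\gamma$. There are $M<\infty$ and $\rho<1$ such that*
$$F_\gamma(\theta^k)-F_\gamma(\widehat\theta)+\|\theta^k-\widehat\theta\|\le M\rho^k .$$

The proof follows the error-bound method of Luo and Tseng (1992), and its constants depend on $\gamma$. To remove that dependence we use the randomness of the errors.

**Condition (R).** The pairs $(x_i,y_i)$ are i.i.d. copies of $(x,y)$, where $y=z^\top\theta^*+\varepsilon$ and $z=(1,x^\top)^\top$. For a constant $K\ge1$ and a positive nonincreasing function $\omega$:

- $\|\theta^*\|\le K$;
- $E(z^\top v)^2\ge1/K$ and $E\exp\{(z^\top v)^2/K^2\}\le2$ for every unit vector $v$;
- the conditional density of $\varepsilon$ given $x$, at any point $u$, lies between $\omega(|u|)$ and $K$, and $E\log(1+|\varepsilon|)\le K$.

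Cauchy and heteroscedastic errors are allowed, and $\theta^*$ need not be sparse. Under (R), the symbols $c,C,C_0,C_1,\dots$ denote positive constants depending only on $K$, $\omega$ and $\tau$. The values of $c$ and $C$ may change between occurrences. For $n\ge2$ and an integer $m\ge1$, put
$$\eta=\frac{C_0\,m\log(np)}{n},\qquad \Lambda=\log(4m),\qquad \xi=\begin{cases}0,&\gamma\ge\eta,\\ \eta,&\gamma<\eta.\end{cases}$$

**Theorem 2.3 (Main theorem).** *Assume (R) and $\eta\le1$. With probability at least $1-1/(np)$, the following holds simultaneously for all $\gamma\in[0,K]$, $\lambda\ge0$, $\alpha\in[0,1]$, and all $m$-sparse $\theta^0$ with $F_\gamma(\theta^0)\le F_\gamma(0)+K$. Consider either of two settings.*

*(a) SNCD is restricted to the intercept and a set $E$ of at most $m$ slopes containing the support of $\beta^0$. The set may depend on the data, and $F_\gamma^*$ is the minimum of the restricted problem.*

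*(b) SNCD sweeps over all coordinates, $\lambda\alpha\ge C\Lambda(m^{-1/2}+\xi)$, and $F_\gamma^*$ is the global minimum.*

*Then every $\theta^k$ is $m$-sparse, and*
$$F_\gamma(\theta^k)-F_\gamma^*\le\Big(1-\frac c{\Lambda^2}\Big)^k\{F_\gamma(\theta^0)-F_\gamma^*\}+C\Lambda^2m\,\xi^2.\tag{2.3}$$
*If $\gamma\ge\eta$, the last term vanishes, the minimizer $\widehat\theta$ is unique, and $\|\theta^k-\widehat\theta\|^2\le C\{F_\gamma(\theta^k)-F_\gamma^*\}$.*

The initial gap is bounded by a constant. Hence, for $\gamma\ge\eta$, accuracy $\epsilon$ takes $O(\Lambda^2\log(1/\epsilon))$ sweeps, with no further dependence on $\gamma,\lambda,\alpha,n$ or $p$.

Setting (a) covers the whole problem when $p\le m$. For larger $p$ it covers the eligible sets of size at most $m$ produced by a screening rule, such as the adaptive strong rule of Yi and Huang.

Setting (b) needs no screening. Given $\gamma\in[C_0\log(np)/n,\,1]$, take $m=\lfloor n\gamma/\{C_0\log(np)\}\rfloor$. Then SNCD started at zero needs $O(\log^2n\,\log(1/\epsilon))$ sweeps whenever
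$$\lambda\alpha\ge C\log n\,\sqrt{\log(np)/(n\gamma)} .$$

#### 2.2.3 Pathwise Optimization

Decreasing $\lambda$ cannot increase $F_\gamma(\theta)$, and it leaves $F_\gamma(0)$ unchanged. Every warm start on a path begun at zero therefore satisfies $F_\gamma(\theta^0)\le F_\gamma(0)$. So the condition on the initial objective in Theorem 2.3 holds however coarse the grid of $\lambda$ values is.

### 2.3 Comparison with Existing Convergence Results

- **Coordinate descent for smooth losses.** For nonquadratic losses, the bounds of Li et al. (2018) require a strongly convex penalty, and grow with $p$ and with the Lipschitz constant. Bound (2.3) includes the lasso, and for $\gamma<\eta$ it needs no smoothness at all. For quadratic losses, a squared logarithm of the dimension is known from triangular truncation (Oswald, 1994; Sun and Hong, 2015; Li et al., 2018). Ours comes from the dyadic decomposition used in the Rademacher–Menshov inequality.

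- **Sparse iterates.** We count nonzero coordinates through the size of their gradients, as do Belloni and Chernozhukov (2011), Xiao and Zhang (2013), and Zhao, Liu and Zhang (2018). The last paper obtains a fast coordinate method for smooth losses using warm starts and modified selection rules.

- **Smoothing by noise.** Shen et al. (2023) used the fact that continuous errors make an empirical quantile loss behave like a smooth one, and showed that a projected subgradient method converges linearly to the statistical error. Related curvature estimates appear in Tan, Wang and Zhou (2022) and He et al. (2023). Treating nonsmoothness as inexactness goes back to Devolder, Glineur and Nesterov (2014). These works do not control coordinate minimization, which can stall.

- **Other algorithms.** Linear programming and the proximal point method of Wu, Wallin and Ionita-Laza (2026) converge to the exact quantile solution. Theorem 3.3 shows that coordinate descent on $F_0$ need not.

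## 3 SNCD for Penalized Quantile Regression

### 3.1 Description

At $\gamma=0$ we use steps 1 and 3 of the update. Theorem 2.3 then bounds the limiting objective gap by
$$C\,\frac{m^3\log^2(4m)\log^2(np)}{n^2}.\tag{3.1}$$
When $\theta^*$ is sparse, warm starts allow unrestricted sweeps at the usual statistical choice of $\lambda$.

**Theorem 3.1.** *Assume (R), $P(\varepsilon\le0\mid x)=\tau$, and that $\theta^*$ is $s$-sparse with $s\ge1$. Let $C_1$ be a sufficiently large constant, and let $m$ be the least positive integer with $m\ge C_1s\log^2(4m)$. Suppose $\eta\le1$, $\gamma\in[0,\eta]$ and $\alpha\in[1/K,1]$. Take a finite sequence of penalty levels with*
$$\lambda_1\ge C_1,\qquad \lambda_l/2\le\lambda_{l+1}\le\lambda_l,\qquad \lambda_l\ge C_1\Big\{\sqrt{\log(np)/n}+\Lambda^2\eta\Big\}.$$
*Start at zero and run at least $C_1\Lambda^2$ full sweeps at each level, with warm starts. With probability at least $1-2/(np)$, the output at every level $l$ is $m$-sparse and lies within distance $C\lambda_l\sqrt s$ of $\theta^*$.*

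Suppose $s\log^4(4s)\le c\sqrt{n/\log(np)}$. Then the path may end at $\lambda\asymp\sqrt{\log(np)/n}$. A total of $O(\log n\,\log^2(4s))$ sweeps gives error $O(\sqrt{s\log(np)/n})$, the rate known for the exact estimator (Belloni and Chernozhukov, 2011).

### 3.2 The Choice of $\gamma$ Values

The worst-case error of the Huber approximation is of order $\gamma$. Under (R) it is of order $\gamma^2$, provided $\gamma\ge\eta$.

**Theorem 3.2.** *On the event of Theorem 2.3, in either setting, SNCD applied to $F_\gamma$ with $\gamma\in[\eta,K]$ satisfies*
$$F_0(\theta^k)-F_0^*\le C(1-c/\Lambda^2)^k+C\gamma^2 .$$

Lowering $\gamma$ to $\eta$ thus costs nothing in the rate, and brings the quantile objective within $C\eta^2$ of its minimum. This improves on (3.1) by the factor $m\Lambda^2$. It is also the square of the usual order $m\log(np)/n$ of the statistical error in the objective.

### 3.3 A Related Lower Bound

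The order $m^3/n^2$ in (3.1) cannot be improved, apart from logarithms. Write $Q=\log(np)$.

**Theorem 3.3.** *There are absolute constants $c,C>0$ with the following property. Let $x\sim N(0,I_p)$ and $\varepsilon\sim N(0,1)$ be independent, let $\tau=1/2$, and suppose*
$$Cn^{1/2}Q^{3/2}\le s\le\min(p,n^{2/3}).$$
*Put $q=\lfloor cs/Q\rfloor$ and $b=cq/n$. Let the first $s$ slopes of $\theta^*$ equal $b$ and its other entries be zero, so that $\|\theta^*\|\asymp s^{3/2}/(nQ)$.*

*With probability at least $1-C/n$, there is a point $\theta'$, supported on the first $s$ slopes, such that for all $\alpha\in[0,1]$ and $0\le\lambda\le cb$:*

*(i) $F_0(\theta')\le F_0(0)+1$, and SNCD with $\gamma=0$ started at $\theta'$ never moves;*

*(ii) $F_0(\theta')-F_0(\theta^*)\ge\|\theta^*\|^2/8$ and $\|\theta'-\theta^*\|\ge\|\theta^*\|/2$.*

The point $\theta'$ is an allowed initial point in Theorem 2.3(a) with $m=s$, and its gap is at least of order $s^3/(nQ)^2$. Its estimation error is of larger order than $\sqrt{sQ/n}$ once $s\gg n^{1/2}Q^{3/2}$. So, up to logarithms, $\sqrt n$ is the sparsity beyond which stalling can matter statistically.

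## 4 Discussions

Under (R), the speed of SNCD is governed by the density of the errors rather than by $1/\gamma$. Some questions remain open. The constants in Theorem 2.3 depend on the signal size and the conditioning of the design through $K$, so strongly equicorrelated designs are not covered uniformly in $p$. Our results do not cover a Newton step taken without a safeguard. Finally, Theorem 3.3 concerns one initial point and the stated range of $s$. It does not show that the pathwise iteration itself stalls there.

## Appendices

### A. Background

Besides the Hoeffding, Chernoff and Gaussian concentration inequalities, we use three results.

**Error bound** (Li, 1995). Let $F$ be convex and quadratic on each of finitely many polyhedra covering $\mathbb R^{p+1}$. Suppose its set $S$ of minimizers is nonempty, with minimum $F^*$. Then, for some $M$ and all $\theta$,
$$\operatorname{dist}(\theta,S)\le M\{F(\theta)-F^*+(F(\theta)-F^*)^{1/2}\}.$$

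**Bernstein's inequality** (Boucheron, Lugosi and Massart, 2013, Section 2.8). If $W_1,\dots,W_n$ are i.i.d. and $E|W|^k\le k!\,VB^{k-2}/2$ for all $k\ge2$, then
$$P(|\overline W-EW|\ge u)\le2\exp\{-nu^2/(2V+2Bu)\}.$$

**Gaussian matrices** (Davidson and Szarek, 2001). A $q\times s$ standard Gaussian matrix with $q\le s$ has smallest singular value at least $\sqrt s-\sqrt q-u$, with probability at least $1-e^{-u^2/2}$.

### B. Curvature of the Loss and Analysis of One Sweep

**Lemma B.1.** *Assume (R). There are constants $a,A,C_0>0$ and $R\ge K$ such that, if $\eta\le1$, the following hold with probability at least $1-1/(np)$ for all $3m$-sparse $\theta$ and $v$:*

*(i) $\|Zv\|^2\le An\|v\|^2$;*

*(ii) if $\gamma\in[0,K]$ and $L_\gamma(\theta)\le L_\gamma(0)+K$, then $\|\theta\|\le R$;*

*(iii) if $\|\theta\|\le R$ and $t\in[\eta,K]$, then $a\|v\|^2\le v^\top H_t(\theta)v\le A\|v\|^2$.*

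*Proof.* The constant $C_0$ is chosen last. Note that $n\ge C_0m\log(np)$. For each set of $\min(3m,p)$ slopes, together with the intercept, take an $n^{-2}$-net of the unit sphere in those coordinates. Once $R$ is fixed, do the same for the ball of radius $R$. In total these nets have at most $\exp\{Cm\log(np)\}$ points.

For a unit vector $v$, (R) gives $E(z^\top v)^{2k}\le2k!K^{2k}$. Hölder's inequality gives
$$E|z^\top v|\ge\{E(z^\top v)^2\}^{3/2}\{E(z^\top v)^4\}^{-1/2}\ge c.$$
By Bernstein's inequality, $\|Zv\|^2\le Cn$ and $\|Zv\|_1\ge cn$, except with probability $4e^{-cn}$. A union bound gives both inequalities on the net. Approximation within each support extends the first to all $3m$-sparse unit vectors, which proves (i). Using (i), the second extends as well.

For (ii), the function $\ell(r)=h_\gamma(r)+\kappa r$ is 2-Lipschitz and satisfies
$$(1-|\kappa|)|r|-K\le\ell(r)\le2|r|.$$
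Treating $|y|\le M$ and $|y|>M$ separately gives
$$\ell(y-u)-\ell(y)\ge(1-|\kappa|)|u|-3|u|\,I(|y|>M)-3M-K.$$
Let $\pi_M$ be the fraction of observations with $|y_i|>M$. Averaging and using (i),
$$L_\gamma(\theta)-L_\gamma(0)\ge\{(1-|\kappa|)c-3\sqrt{A\pi_M}\}\|\theta\|-3M-K.$$
By (R) and Hoeffding's inequality, a large constant $M$ makes the expression in braces at least $(1-|\kappa|)c/2$, except with probability $e^{-cn}$. This proves (ii) and fixes $R$.

For (iii), fix net points $\theta,v$ and $t\in[\eta/4,4K]$, and set
$$W=(z^\top v)^2I(|y-z^\top\theta|\le t).$$
Conditioning on $x$ gives $EW^k\le4Kt\,k!K^{2k}$. By Cauchy–Schwarz and sub-Gaussianity, there is a constant $M'$ such that
$$E[(z^\top v)^2I(|z^\top(\theta-\theta^*)|\le M')]\ge1/(2K).$$
Hence $EW\ge t\,\omega(M'+4K)/K$. Bernstein's inequality now gives $ct\le\overline W\le Ct$, except with probability $2e^{-cnt}$. For $C_0$ large, a union bound makes this hold at all net points and all grid values $t=2^k\eta/4\in[\eta/4,4K]$.

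Now take arbitrary $\theta$, unit $v$ and $t$ as in (iii), with net approximations $\theta',v'$. By (i),
$$\max_i|r_i(\theta)-r_i(\theta')|\le\sqrt A\,n^{-3/2}\le t/2.$$
Choose grid values $t_-\in(t/4,t/2]$ and $t_+\in[2t,4t)$. Then
$$I(|r_i(\theta')|\le t_-)\le I(|r_i(\theta)|\le t)\le I(|r_i(\theta')|\le t_+).$$
For any index set $B$, replacing $v'$ by $v$ changes $\{n^{-1}\sum_{i\in B}(z_i^\top v)^2\}^{1/2}$ by at most $\sqrt A\,n^{-2}$. This is an arbitrarily small multiple of $\sqrt t$ when $C_0$ is large. After enlarging $A$, (iii) follows. For large $C_0$, the failure probabilities sum to at most $1/(np)$. ∎

We next record two facts that hold for any data. Write $F=F_\gamma$. Let $P_j$ be the part of $\lambda P_\alpha$ that depends on coordinate $j$, with $P_0=0$.

In an update of coordinate $j$, let $\theta^{(j)}$ be the resulting point, $\bar\theta^{(j)}$ the point that the step $d^*$ would give, and $\delta_j$ the decrease in $F$. By (A1), the objective values before and after the update exceed $F(\bar\theta^{(j)})$ by at most $2\delta_j$ and $\delta_j$, respectively.

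First, optimality along the coordinate gives $u_i\in\partial h_\gamma(r_i(\bar\theta^{(j)}))$ such that
$$w_j:=\frac1n\sum_i(u_i+\kappa)z_{ij}\in\partial P_j(\bar\theta^{(j)}_j).\tag{B.1}$$
Since $-w_j$ is a subgradient of $L_\gamma$ along this coordinate at $\bar\theta^{(j)}$,
$$P_j(\theta_j^{(j)})-P_j(\bar\theta_j^{(j)})-w_j(\theta_j^{(j)}-\bar\theta_j^{(j)})\le F(\theta^{(j)})-F(\bar\theta^{(j)})\le\delta_j.$$
Combining this with (B.1) gives the second fact:
$$P_j(\theta_j^{(j)})-P_j(b)\le w_j(\theta_j^{(j)}-b)+\delta_j\qquad\text{for all }b\in\mathbb R.\tag{B.2}$$

For the rest of this appendix, work on the event of Lemma B.1 with $\gamma\in[0,K]$. Put
$$t=\max(\gamma,\eta),\qquad g=L_t,\qquad G=F_t.$$
The function $G$ is used only in the analysis. Let $\mathcal B$ be the set of $3m$-sparse points of norm at most $R$.

Suppose the segment from $\theta$ to $\theta'$ lies in $\mathcal B$, and let $J$ be a set of coordinates containing at most $3m$ slopes. Then (2.1), Lemma B.1(iii) and the Cauchy–Schwarz inequality for the semidefinite form $H_t$ give
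$$\begin{aligned}\|\nabla_Jg(\theta')-\nabla_Jg(\theta)\|&\le A\|\theta'-\theta\|,\\ g(\theta')-g(\theta)-\nabla g(\theta)^\top(\theta'-\theta)&\ge\tfrac a2\|\theta'-\theta\|^2.\end{aligned}\tag{B.3}$$

For $0\le\gamma'\le t$ we have
$$0\le\{h_t(r)+t/2\}-\{h_{\gamma'}(r)+\gamma'/2\}\le(t/2)\,I(|r|\le t).$$
The fraction of residuals in $[-t,t]$ equals $tH_t(\theta)_{00}$, which is at most $At$ on $\mathcal B$. Therefore
$$0\le\{F_t(\theta)+t/2\}-\{F_{\gamma'}(\theta)+\gamma'/2\}\le At^2/2,\qquad\theta\in\mathcal B.\tag{B.4}$$
Since $G=F$ when $\gamma\ge\eta$, in all cases
$$\big|\{F(\theta)-F(\theta')\}-\{G(\theta)-G(\theta')\}\big|\le A\xi^2,\qquad\theta,\theta'\in\mathcal B.\tag{B.5}$$

Similarly, if $\bar\theta^{(j)}\in\mathcal B$, then
$$|\nabla_jg(\bar\theta^{(j)})+w_j|\le A\xi.\tag{B.6}$$
Indeed, the left side is zero if $\gamma\ge\eta$. Otherwise $|u_i-h_\eta'(r_i)|\le I(|r_i|\le\eta)$, and Cauchy–Schwarz bounds the left side by $\eta\{(H_\eta)_{00}(H_\eta)_{jj}\}^{1/2}\le A\eta$.

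**Lemma B.2.** *Let $\theta^-$ be $m$-sparse with $F(\theta^-)\le F(0)+K$. Let $\theta^+$ result from admissible updates of distinct coordinates, where at most $m$ of the updated slopes are nonzero afterwards. Put $\delta=F(\theta^-)-F(\theta^+)$.*

*(i) For every set $J$ of updated coordinates containing at most $2m$ slopes,*
$$\|\nabla_Jg(\theta^+)+w_J\|\le C\Lambda(\delta+m\xi^2)^{1/2}.$$

*(ii) If exactly $m$ updated slopes are nonzero afterwards, and $J$ is their set, then*
$$\lambda\alpha\sqrt m\le\|\nabla_Jg(\theta^+)\|+C\Lambda(\delta+m\xi^2)^{1/2}.$$

*(iii) Suppose $\theta^+$ and $\theta^\circ$ are $m$-sparse, $\|\theta^\circ\|\le R$, and every coordinate in which they differ was updated. Then*
$$F(\theta^+)-F(\theta^\circ)\le C\Lambda^2(\delta+m\xi^2).$$

*Proof.* All intermediate points are supported on one set of at most $2m$ slopes and the intercept. Each $\bar\theta^{(j)}$ has at most one further nonzero slope. All these points have objective at most $F(0)+K$, so Lemma B.1(ii) places them in $\mathcal B$. The segments used below then lie in $\mathcal B$ too.

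Let $\theta$ be the point just before or just after update $j$, and let $d=\|\theta-\bar\theta^{(j)}\|$. By (B.1), (B.3), (B.6) and (B.5),
$$\tfrac a2d^2-A\xi d\le G(\theta)-G(\bar\theta^{(j)})\le2\delta_j+A\xi^2.$$
Thus $d^2\le C(\delta_j+\xi^2)$. Put $\Delta=\theta^+-\theta^-$. Since at most $2m+1$ coordinates move,
$$\|\Delta\|^2+\sum_{j\in J}\|\theta^{(j)}-\bar\theta^{(j)}\|^2\le C(\delta+m\xi^2).\tag{B.7}$$

For $j\in J$, write $\nabla_jg(\theta^+)+w_j$ as
$$\{\nabla_jg(\theta^+)-\nabla_jg(\theta^{(j)})\}+\{\nabla_jg(\theta^{(j)})-\nabla_jg(\bar\theta^{(j)})\}+\{\nabla_jg(\bar\theta^{(j)})+w_j\}.$$
By (B.3), (B.6) and (B.7), the second and third terms form vectors of norm at most $C(\delta+m\xi^2)^{1/2}$.

To bound the first term, list in update order the coordinates that move or belong to $J$. There are at most $4m+1$. Pad the list with null updates to length $2^N$, where $N\le C\Lambda$, and halve it recursively.

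The updates following $j$ form a disjoint union of blocks, with at most one block at each of the $N$ levels. At a given level this block is the right sibling of the block containing $j$, when the latter is a left half.

Fix a level and a sibling pair $(B,B')$. By (B.3), the change in $\nabla_{J\cap B}\,g$ during the updates in $B'$ has norm at most $A\|\Delta_{B'}\|$. Different pairs at one level are disjoint, so the level contributes a vector of norm at most $A\|\Delta\|$. Summing over the levels bounds the first term by $NA\|\Delta\|$. Together with (B.7), this proves (i).

In (ii), (A3) gives $\bar\theta_j^{(j)}\ne0$ for each $j\in J$. Hence $|w_j|\ge\lambda\alpha$ by (B.1), and the claim follows from (i).

In (iii), let $J$ be the set where $\theta^+$ and $\theta^\circ$ differ, and put $v=\nabla_Jg(\theta^+)+w_J$. By (B.2) and (B.3),
$$G(\theta^+)-G(\theta^\circ)\le v^\top(\theta^+-\theta^\circ)_J-\tfrac a2\|\theta^+-\theta^\circ\|^2+\delta\le\frac{\|v\|^2}{2a}+\delta.$$
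Now apply (i) and (B.5). ∎

### C. Proofs

#### Proof of Lemma 2.1.

The step $d^*$ is admissible, and step 1 ensures (A3). Suppose $d=d_N$ passes (2.2). By symmetry take $d>0$, and put $D=\phi(0)-\phi(d)\ge0$.

By convexity, $\phi\ge\phi(d)$ outside $[d/2,3d/2]$, and every minimizer exceeds $d/2$. This gives (A2).

Extending the chord over $[d,3d/2]$ to the left shows that $\phi\ge\phi(d)-D$ on $[d/2,d]$. Extending the chord over $[0,d]$ to the right shows that $\phi\ge\phi(d)-D/2$ on $[d,3d/2]$. Hence $\phi(0)-\phi(d^*)\le2D$, which is (A1).

Steps 1 and 2 cost $O(n)$. In step 3, $\phi'$ is monotone and piecewise affine with at most $2n+1$ breakpoints. As in Brucker (1984), examine $\phi$ at the median remaining breakpoint and discard half of the breakpoints. Then merge all summands with no remaining breakpoint into one quadratic. The costs of successive rounds decrease geometrically and sum to $O(n)$. ∎

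#### Proof of Theorem 2.2.

In this proof, constants may depend on the data, the parameters and $\theta^0$. The initial level set is compact because $\lambda>0$ and $|\kappa|<1$. Let $D>0$ bound its diameter.

Consider one update, and suppose $d^*>0$; the case $d^*<0$ is symmetric. On each piece of $\phi$, either $\phi''\ge c_1>0$ or $\phi$ is affine. On an affine piece, every residual with $z_{ij}\ne0$ lies outside $[-\gamma,\gamma]$, and there is no ridge term. The slope of such a piece therefore belongs to a finite set that does not depend on the current point. Nonzero slopes of this kind have magnitude at least some $c_2>0$.

Let $u\in(0,d^*)$ be a point of differentiability. If $(u,d^*)$ meets an affine piece, then $-\phi'(u)\ge c_2\ge c_2(d^*-u)/D$. Otherwise $-\phi'(u)\ge c_1(d^*-u)$. Integrating gives
$$\phi(0)-\phi(d^*)\ge c\,(d^*)^2.$$
By (A1) and (A2), both $d^2$ and $(d^*)^2$ are at most $C\delta_j$.

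For a sweep from $\theta^k$ to $\theta^{k+1}$ with total decrease $\delta$, it follows that all the points involved are within $C\sqrt\delta$ of one another. Since $\nabla L_\gamma$ is Lipschitz and $w_j=-\nabla_jL_\gamma(\bar\theta^{(j)})$,
$$\|\nabla L_\gamma(\theta^{k+1})+w\|\le C\sqrt\delta.$$

Let $e_k=F_\gamma(\theta^k)-\min F_\gamma$. Compare $\theta^{k+1}$ with its nearest minimizer, using convexity, (B.2) and the error bound of Appendix A. This gives $e_{k+1}\le C\sqrt{\delta e_{k+1}}+\delta$, and so $e_{k+1}\le C(e_k-e_{k+1})$.

Thus $e_k$ decreases geometrically. So does $\|\theta^{k+1}-\theta^k\|\le C\sqrt{e_k}$, and the iterates converge linearly to a minimizer. ∎

#### Proof of Theorem 2.3.

Work on the event of Lemma B.1. Since $|h_t'+\kappa|\le2$, part (i) of that lemma gives
$$\|\nabla_Jg(\theta)\|\le2\sqrt A\tag{C.1}$$
for every $\theta$ and every set $J$ of at most $m$ slopes. The same bound holds for any subgradient of $L_\gamma$. It also gives $F(\theta)\ge F(0)-2\sqrt AR$ on $\mathcal B$. Hence the initial gap over $\mathcal B$, and every $\delta$ in Lemma B.2, are at most $K+2\sqrt AR$.

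In setting (a) all iterates are $m$-sparse. By Lemma B.1(ii), a restricted minimizer exists and lies in $\mathcal B$.

In setting (b), suppose that a sweep from an $m$-sparse point leaves at least $m$ slopes nonzero. Stop it just after the $m$th such update. Lemma B.2(ii) and (C.1) give
$$\lambda\alpha\le C\Lambda(m^{-1/2}+\xi).$$
This contradicts (b) if the constant there is large enough. By induction, all iterates are $m$-sparse.

Also in setting (b), a global minimizer exists because $\lambda>0$. If it had at least $m$ nonzero slopes, its optimality conditions and the subgradient form of (C.1) would give $\lambda\alpha\sqrt m\le2\sqrt A$, again a contradiction. So every minimizer is $m$-sparse, and lies in $\mathcal B$ by Lemma B.1(ii).

In either setting, apply Lemma B.2(iii) with $\theta^\circ$ a minimizer. Writing $e_k=F(\theta^k)-F_\gamma^*$ and $B=C\Lambda^2$, we obtain $e_{k+1}\le B(e_k-e_{k+1}+m\xi^2)$. Therefore
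$$e_{k+1}\le\frac B{1+B}(e_k+m\xi^2),\qquad e_k\le\Big(\frac B{1+B}\Big)^ke_0+Bm\xi^2.\tag{C.2}$$
This proves (2.3).

If $\gamma\ge\eta$, then $F=G$. By (B.3) and optimality, $F(\theta)-F(\widehat\theta)\ge\frac a2\|\theta-\widehat\theta\|^2$ whenever $\theta$ is an iterate or another minimizer. The last assertions follow. ∎

#### Proof of Theorem 3.1.

Here $t=\eta$ and $\xi\le\eta$. The constants $C$ and $C_2$ in this proof do not depend on $C_1$. The minimality of $m$ gives $C_1s\Lambda^2\le m\le2C_1s\Lambda^2$.

We have $E(\operatorname{sgn}\varepsilon+\kappa\mid x)=0$, and so $|E(h_\eta'(\varepsilon)+\kappa\mid x)|\le2K\eta$. Sub-Gaussian concentration and a union bound give
$$\|\nabla g(\theta^*)\|_\infty\le C\{\eta+\sqrt{\log(np)/n}\}\le\lambda_l\alpha/4\quad\text{for all }l,\tag{C.3}$$
with probability at least $1-1/(np)$, when $C_1$ is large. Intersect this event with that of Lemma B.1.

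Fix a level $\lambda=\lambda_l$ and put $D_l(\theta)=F(\theta)-F(\theta^*)$. Let $\theta\in\mathcal B$ be $2m$-sparse, let $h=\theta-\theta^*$, and let $S$ consist of the intercept and the support of $\beta^*$. By (B.3) and (C.3),
$$G(\theta)-G(\theta^*)\ge\tfrac a2\|h\|^2-\tfrac{\lambda\alpha}4\|h\|_1+\lambda\alpha(\|h_{S^c}\|_1-\|h_S\|_1)-\lambda K\|h\|.$$
The right side is at least $\frac a2\|h\|^2-C\lambda\sqrt s\|h\|$. Using (B.5) and $\eta\le\lambda$,
$$D_l(\theta)\ge\tfrac a4\|\theta-\theta^*\|^2-C\lambda_l^2s.\tag{C.4}$$

We show by induction that level $l$ starts at an $m$-sparse point with $D_l\le C_2\lambda_l^2s$, and ends at an $m$-sparse point with $D_l\le\lambda_l^2s$. The inequality $F(\theta)\le F(0)$ holds throughout, by Section 2.2.3. At the first level, $D_1(0)\le2\sqrt AK\le\lambda_1^2$.

Suppose the starting bound holds at level $l$, and that a sweep from an $m$-sparse point leaves at least $m$ slopes nonzero. Stop at the $m$th such update, at the point $\theta^+$. Monotonicity and (C.4) give
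$$\|\theta^+-\theta^*\|\le C\lambda\sqrt s,\qquad \delta\le C\lambda^2s.$$
By (B.3) and (C.3), $\|\nabla_Jg(\theta^+)\|\le\lambda\alpha\sqrt m/4+C\lambda\sqrt s$. Lemma B.2(ii) then yields
$$\tfrac34\lambda\alpha\sqrt m\le C\Lambda(\lambda\sqrt s+\eta\sqrt m)\le C\,C_1^{-1/2}\lambda\sqrt m.$$
Since $\alpha\ge1/K$, this is impossible for large $C_1$. Thus every sweep ends at an $m$-sparse point.

Now apply Lemma B.2(iii) with $\theta^\circ=\theta^*$. The recursion (C.2) holds for $D_l$ regardless of its sign. After at least $C_1\Lambda^2$ sweeps,
$$D_l\le e^{-cC_1}C_2\lambda^2s+C\Lambda^2m\eta^2\le\big(e^{-cC_1}C_2+C/C_1\big)\lambda^2s\le\lambda^2s.$$
By (C.4), the output $\theta$ satisfies $\|\theta-\theta^*\|\le C\lambda_l\sqrt s$, where this $C$ does not depend on $C_2$.

Finally, $P_\alpha(\beta^*)-P_\alpha(\beta)\le(\sqrt s+K)\|\theta-\theta^*\|$. Hence
$$D_{l+1}(\theta)=D_l(\theta)+(\lambda_l-\lambda_{l+1})\{P_\alpha(\beta^*)-P_\alpha(\beta)\}\le C\lambda_{l+1}^2s.$$
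Taking $C_2\ge1$ at least as large as this last constant, and then $C_1$ large, completes the induction. ∎

#### Proof of Theorem 3.2.

As in the proof of Theorem 2.3, $F_0$ has a minimizer $\widetilde\theta\in\mathcal B$ in either setting. Let $e_k=F_\gamma(\theta^k)-F_\gamma^*$. Applying (B.4) with $t=\gamma$ and $\gamma'=0$,
$$F_0(\theta^k)\le F_\gamma(\theta^k)+\gamma/2\le F_\gamma(\widetilde\theta)+\gamma/2+e_k\le F_0^*+A\gamma^2/2+e_k.$$
The result follows from (2.3) and $e_0\le C$. ∎

#### Proof of Theorem 3.3.

Fix $c$ small, and then $C$ large. The assumptions make $n$ and $q/\sqrt{nQ}$ as large as needed, and imply $Q\le n$ and $\|\theta^*\|\le1$. Each of the finitely many probabilistic statements below fails with probability $O(1/n)$.

Put $\sigma^2=1+\|\beta^*\|^2\le2$ and $\zeta=\beta^*/\sigma^2$. Then $y_i\sim N(0,\sigma^2)$ and $x_i=y_i\zeta+\widetilde x_i$. The $\widetilde x_i$ are i.i.d. centered Gaussian vectors, independent of the responses, with covariance between $I_p/2$ and $I_p$.

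*Construction.* Let $\mathcal I$ index the $q$ smallest values of $|y_i|$, and let $u$ be the largest of them. Since $P(|y|\le v)\ge v/3$ for $0\le v\le1$, Chernoff's inequality gives $u\le6q/n\le1$.

Let $X_{\mathcal I}$ be the submatrix with rows in $\mathcal I$ and the first $s$ slope columns. Conditionally on the responses, it is a Gaussian matrix plus a mean matrix of norm at most $\sqrt q$. As $q\le s/100$, Appendix A shows that its smallest singular value is at least $\sqrt s/3$.

Let $\beta'$ be the minimum-norm solution of $X_{\mathcal I}\beta'=y_{\mathcal I}$, padded with zeros, and put $\theta'=(0,\beta')$. Then
$$\|\beta'\|\le3u\sqrt{q/s}\le1/2,\qquad r_i(\theta')=0\quad(i\in\mathcal I).$$

Condition on the responses and on the covariates with indices in $\mathcal I$. For all $i\notin\mathcal I$ we have $|\widetilde x_i^\top\beta'|\le3\sqrt Q\,\|\beta'\|<u/2$. Thus $|x_i^\top\beta'|<|y_i|$, and $r_i(\theta')$ is nonzero with the sign of $y_i$.

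*Stalling.* Put $T_j=\sum_{i\notin\mathcal I}\operatorname{sgn}(y_i)z_{ij}$. We have $\sum_i|y_i|\le2n$. For $j\ge1$, conditionally on the responses, $T_j$ is Gaussian with mean at most $2bn=2cq$ in magnitude and variance at most $n$. Conditionally on the $|y_i|$, $T_0$ is a sum of independent symmetric signs. Therefore
$$\max_j|T_j|\le2cq+3\sqrt{nQ}\le q/8.$$

Each $|x_{ij}|$ has conditional mean at least $\pi^{-1/2}>1/2$. Gaussian concentration and a union bound give $\sum_{i\in\mathcal I}|z_{ij}|\ge q/2$ for all $j$.

The directional derivative of $nF_0$ at $\theta'$ along $\pm e_j$ is consequently at least
$$q/2-q/8-n\lambda>0.$$
So $d^*=0$ for every coordinate, and (A2) forces SNCD to remain at $\theta'$.

*Suboptimality.* Since no sign changes outside $\mathcal I$,
$$nL_0(\theta')=nL_0(0)-\sum_{i\in\mathcal I}|y_i|-\sum_{j\ge1}\beta_j'T_j.$$
It follows that $|L_0(\theta')-L_0(0)|\le12q^{5/2}/n^2$. This quantity and $\lambda P_\alpha(\beta')$ are both $O(n^{-1/3})$, which completes (i).

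The variables $|y_i|-|\varepsilon_i|$ have mean $\sqrt{2/\pi}\,(\sigma-1)\ge0.33\|\beta^*\|^2$, and are bounded in magnitude by $|x_i^\top\beta^*|$. Their average therefore deviates from its mean by $O(\|\beta^*\|\sqrt{Q/n})$. Since $\|\beta^*\|/\sqrt{Q/n}$ is as large as needed,
$$L_0(0)-L_0(\theta^*)\ge\|\beta^*\|^2/4.$$
Moreover,
$$\lambda P_\alpha(\beta^*)\le2c\|\beta^*\|^2,\qquad q^{5/2}/n^2\le\|\beta^*\|^2/(c^2\sqrt s).$$
Combining these bounds gives $F_0(\theta')-F_0(\theta^*)\ge\|\beta^*\|^2/8$. Finally, $\|\beta'\|\le18q^{3/2}/(n\sqrt s)\le\|\beta^*\|/2$, which completes (ii). ∎

## References

Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. *Ann. Statist.* 39, 82–130.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Brucker, P. (1984). An $O(n)$ algorithm for quadratic knapsack problems. *Oper. Res. Lett.* 3, 163–166.

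Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366.

Devolder, O., Glineur, F. and Nesterov, Y. (2014). First-order methods of smooth convex optimization with inexact oracle. *Math. Program.* 146, 37–75.

He, X., Pan, X., Tan, K. M. and Zhou, W.-X. (2023). Smoothed quantile regression with large-scale inference. *J. Econometrics* 232, 367–388.

Kim, S. and Basu, S. (2025). A pathwise coordinate descent algorithm for LASSO penalized quantile regression. arXiv:2502.12363.

Kim, Y., Loh, P.-L. and Basu, S. (2025). Exact coordinate descent for high-dimensional regularized Huber regression. arXiv:2510.13715.

Li, W. (1995). Error bounds for piecewise convex quadratic programs and applications. *SIAM J. Control Optim.* 33, 1510–1529.

Li, X., Zhao, T., Arora, R., Liu, H. and Hong, M. (2018). On faster convergence of cyclic block coordinate descent-type methods for strongly convex minimization. *J. Mach. Learn. Res.* 18; arXiv:1607.02793.

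Luo, Z.-Q. and Tseng, P. (1992). On the convergence of the coordinate descent method for convex differentiable minimization. *J. Optim. Theory Appl.* 72, 7–35.

Naik, Z. and Kundu, D. (2026). Coordinate descent algorithm for least absolute deviations regression. arXiv:2603.19336.

Oswald, P. (1994). On the convergence rate of SOR: a worst case estimate. *Computing* 52, 245–255.

Peng, B. and Wang, L. (2015). An iterative coordinate descent algorithm for high-dimensional nonconvex penalized quantile regression. *J. Comput. Graph. Statist.* 24, 676–694.

Shen, Y., Li, J., Cai, J.-F. and Xia, D. (2023). Computationally efficient and statistically optimal robust high-dimensional linear regression. arXiv:2305.06199.

Sun, R. and Hong, M. (2015). Improved iteration complexity bounds of cyclic block coordinate descent for convex problems. *Adv. Neural Inf. Process. Syst.* 28.

Tan, K. M., Wang, L. and Zhou, W.-X. (2022). High-dimensional quantile regression: convolution smoothing and concave regularization. *J. R. Stat. Soc. B* 84, 205–233.

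Tseng, P. (2001). Convergence of a block coordinate descent method for nondifferentiable minimization. *J. Optim. Theory Appl.* 109, 475–494.

Tseng, P. and Yun, S. (2009). A coordinate gradient descent method for nonsmooth separable minimization. *Math. Program.* 117, 387–423.

Wu, H., Wallin, J. and Ionita-Laza, I. (2026). Scalable ultra-high-dimensional quantile regression with genomic applications. arXiv:2601.02826.

Wu, T. T. and Lange, K. (2008). Coordinate descent algorithms for lasso penalized regression. *Ann. Appl. Stat.* 2, 224–244.

Xiao, L. and Zhang, T. (2013). A proximal-gradient homotopy method for the sparse least-squares problem. *SIAM J. Optim.* 23, 1062–1091.

Yi, C. and Huang, J. (2017). Semismooth Newton coordinate descent algorithm for elastic-net penalized Huber loss regression and quantile regression. *J. Comput. Graph. Statist.* 26, 547–557; arXiv:1509.02957.

Zhao, T., Liu, H. and Zhang, T. (2018). Pathwise coordinate optimization for sparse learning: algorithm and theory. *Ann. Statist.* 46, 180–218.
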